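# Random Eigenfunction Encodings: Universality Thresholds for Neural Fields on Product Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a deep sinusoidal neural field whose input consists of $K$ random Laplace–Beltrami eigenfunctions is a universal approximator. On the torus $\mathbb T^D$, Consagra, Gu and Zhang showed that such a network is close to a trigonometric polynomial whose frequencies are integer combinations of the input frequencies. We identify the closure of the network class and find the asymptotic probability that it is the whole function space, as $D\to\infty$ with maximal marginal frequency $m$ fixed. For uniform approximation, the threshold is $K=\frac{\log4}{\log(4/3)}D$ for non-separable eigenfunctions, but $K=(4\log2)\,D\left(\frac{2m+1}{m+1}\right)^D$ for separable ones. For approximation in $L^2$, the thresholds are $D$ and $2D$. We obtain the limit law in each of the four critical windows. The exponential gap between $L^2$ and uniform approximation for separable encodings holds on arbitrary products of closed manifolds.

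## 1 Introduction

We study which functions on a product manifold $\Omega=\mathcal M_1\times\cdots\times\mathcal M_D$ can be represented by a neural field (NF) that sees each point only through $K$ random eigenfunctions of the Laplace–Beltrami operator (LBO). Our interest is in how $K$ must grow with the number of factors $D$.

This architecture underlies NeuroPMD, the density estimator of Consagra, Gu and Zhang (2025), which was motivated by brain connectivity data. A full tensor product basis has exponentially many elements, so they keep a random subset and rely on sinusoidal hidden layers to produce the missing frequencies. Their main theorem supports this design on $\mathbb T^D$. It states that a network with bounded hidden weights is, up to any tolerance, a trigonometric polynomial whose frequencies are integer combinations of those in the encoder.

As the authors point out, this is not an approximation theorem. It places the networks inside a large space, but does not say how much of that space they fill or how large $K$ must be. We answer both questions.

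### 1.1 Related Work

Fourier encodings (Tancik et al., 2020), sinusoidal activations (Sitzmann et al., 2020) and LBO encodings (Koestler et al., 2022) are standard components of NFs. Expansions over integer combinations of the input frequencies appear in Fathony et al. (2021) and Yüce et al. (2022). Novello (2022) and Novello et al. (2025) give exact Bessel formulas for the amplitudes. The latter also observe that extra depth creates no new frequencies, and that badly chosen frequencies force sub-periods. These results describe the frequencies that can occur. We will see that the class can fail to be universal even when every frequency can occur.

For models that are linear in the features, Consagra et al. (2025) adapt a bound of Bach (2017), in which $K$ grows without limit as the error tends to zero. With hidden layers the situation is different. A universal architecture stays universal after composition with a continuous feature map exactly when that map is injective (Kratsios and Bilokopytov, 2020). Heo et al. (2026) prove universality with a fixed encoder using Gaussian frequencies in the plane, and a long enough initial segment of LBO eigenfunctions embeds any closed manifold (Bates, 2014). These results do not cover a small random subset of a fixed tensor product basis. To our knowledge, no threshold for that model was known in any norm.

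Our proofs borrow from three other areas.

- Injectivity of a plane-wave encoder is a modular analogue of the complement property in real phase retrieval (Balan et al., 2006). Its almost-everywhere version parallels Fickus et al. (2014).
- The constant $\log4/\log(4/3)$ is the reciprocal of the random-coding rate for binary intersecting codes (Komlós; see Cohen and Lempel, 1985). Mosheiff et al. (2020) treat thresholds for such properties over a fixed finite field, whereas we must control a continuum of points and all primes at once.
- We use results and techniques for random integer matrices from Nguyen and Paquette (2020) and Nguyen and Wood (2022).

### 1.2 Our Contribution

We first replace the inclusion in the representation theorem by an equality, valid on every product manifold. This step uses classical tools. Our main result then determines when the representation space on $\mathbb T^D$ is the whole function space. For maximal marginal frequency $m$, the thresholds for $K$ are as follows.

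| Encoding | Approximation in $L^2$ | Uniform or $C^r$ approximation |
|---|---|---|
| Separable | $2D$ | $(4\log 2)\,D\left(\frac{2m+1}{m+1}\right)^D$ |
| Non-separable | $D$ | $\frac{\log 4}{\log(4/3)}\,D\approx4.82\,D$ |

In each case we compute the probability of universality up to $o(1)$, uniformly in $K$. The thresholds do not depend on the target function, the accuracy, the depth or the hidden weight bounds.

For uniform approximation, then, random subsampling removes the exponential growth of the encoder for the plane-wave basis, but not for the separable basis. Consagra et al. (2025, Section S5.3.1) ask whether non-separable encodings are systematically better in high dimension. Their question concerns training, and our result answers its counterpart for representation. We also locate both separable thresholds on general products of manifolds, up to explicit factors.

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. All proofs are in Supplemental Section S1.

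## 2 Background and Models

### 2.1 Geometric Preliminaries

Each $\mathcal M_d$ is a closed connected Riemannian manifold of positive dimension. Let $\Phi_d$ be a set of at most $N$ orthogonal LBO eigenfunctions on $\mathcal M_d$, including the constant. We assume that $s\mapsto(\phi(s))_{\phi\in\Phi_d}$ is an *embedding*, that is, an injective immersion.

A **separable feature** is
$$\psi(x)=\prod_{d=1}^D\phi_d(x_d),\qquad \phi_d\sim\mathrm{Unif}(\Phi_d)\ \text{independently}.$$
On $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$ we fix an integer $m\ge1$ and take
$$\Phi_d=\Phi=\{1,\cos s,\sin s,\dots,\cos ms,\sin ms\},\qquad N=2m+1,\qquad q=\frac{m+1}{2m+1}.$$

A **non-separable feature** on $\mathbb T^D$ is
$$\psi(x)=\cos\big(\langle w,x\rangle-z\pi/2\big),\qquad (w,z)\sim\mathrm{Unif}\big(\{-m,\dots,m\}^D\times\{0,1\}\big).$$
Up to sign, and apart from the event $w=0$ of probability $N^{-D}$, this is a uniform draw from the plane-wave basis of Consagra et al. (2025, Section S3.3). Normalizing constants play no role below and are omitted.

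### 2.2 Network Model and Problem Formulation

The encoder $\eta=(\psi_1,\dots,\psi_K)^\intercal$ consists of $K$ independent features of one type. For a fixed depth $L\ge2$, the NF is
$$\mathbf h^{(0)}=\eta(x),\qquad \mathbf h^{(l)}=\sin\big(\mathbf W^{(l)}\mathbf h^{(l-1)}+\mathbf b^{(l)}\big)\quad(1\le l<L),\qquad v_\theta(x)=\mathbf W^{(L)}\mathbf h^{(L-1)}.$$
Fix $C_w,C_b>0$. Let $\mathcal N(\eta)$ be the set of these functions, with arbitrary hidden widths, such that $|\mathbf W^{(l)}|<C_w$ and $|\mathbf b^{(l)}|<C_b$ for $l<L$. Any norms may be used. As in the original theorem, the output weights are unrestricted.

We seek the probability, over the draw of $\eta$, that $\mathcal N(\eta)$ is dense in $L^2(\Omega)$, $C(\Omega)$ or $C^r(\Omega)$.

## 3 Representation Space of the Deep Neural Field

### 3.1 Reduction to the Encoder

Let $\mathcal P_n(\eta)$ be the space of functions on $\Omega$ that are polynomials of degree at most $n$ in $\psi_1,\dots,\psi_K$. We call $\eta$ *a.e. injective* if it is injective on the complement of a null set.

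**Proposition 1.** *Let $\eta:\Omega\to\mathbb R^K$ be smooth.*

*(a) For every integer $r\ge0$, the sets $\mathcal N(\eta)$ and $\bigcup_n\mathcal P_n(\eta)$ have the same closure in $C^r(\Omega)$.*

*(b) $\mathcal N(\eta)$ is dense in $C(\Omega)$ if and only if $\eta$ is injective. It is dense in every $C^r(\Omega)$ if and only if $\eta$ is an embedding. It is dense in $L^2(\Omega)$ if and only if $\eta$ is a.e. injective.*

*(c) Suppose that $\eta$ is an encoder of either type that embeds $\mathbb T^D$. For integers $s,H\ge1$ and $v\in C^s(\mathbb T^D)$, some $v_\theta\in\mathcal N(\eta)$ with hidden widths $(H,1,\dots,1)$ satisfies*
$$\|v-v_\theta\|_\infty\le C(D,m,s)\,\|v\|_{C^s}\,H^{-s/D}.$$

The first two criteria in (b) follow Kratsios and Bilokopytov (2020) and Nachbin (1949). The rate in (c) is the classical one for $D$ variables (Mhaskar, 1996).

On the torus, a polynomial in $\eta$ is a trigonometric polynomial whose frequencies are integer combinations of those in $\eta$. Thus (a) recovers the conclusion of Consagra et al. (2025, Theorem 1), without tracking the truncation order, and identifies which such functions can be approximated. The combinations must be allowed to use several frequencies of the same feature. For instance, $(\cos x_1\cos x_2)^2$ contains the frequency $(2,0)=(1,1)+(1,-1)$.

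### 3.2 Sharp Thresholds on the Torus

**Theorem 1.** *Fix $m\ge1$, $L\ge2$ and $C_w,C_b>0$. The following hold as $D\to\infty$, with errors uniform in $K$.*

*(i) For the separable encoding,*
$$\mathbb P\big(\mathcal N(\eta)\text{ is dense in }C(\mathbb T^D)\big)=\exp\big(-4^De^{-Kq^D/2}\big)+o(1).$$

*(ii) For the non-separable encoding,*
$$\mathbb P\big(\mathcal N(\eta)\text{ is dense in }C(\mathbb T^D)\big)=\exp\big(-4^D(3/4)^K\big)+o(1).$$

*(iii) For the separable encoding with $K=2D+u$, density in $L^2$ is impossible if $u<0$. If $u\ge0$, then*
$$\mathbb P\big(\mathcal N(\eta)\text{ is dense in }L^2(\mathbb T^D)\big)=\prod_{j>u}(1-2^{-j})+o(1).$$

*(iv) For the non-separable encoding with $K=D+u$, density in $L^2$ is impossible if $u\le0$. If $u\ge1$, then, with $\zeta$ the Riemann zeta function,*
$$\mathbb P\big(\mathcal N(\eta)\text{ is dense in }L^2(\mathbb T^D)\big)=(1-2^{-u})\prod_{j>u}\zeta(j)^{-1}+o(1).$$

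*(v) For either encoding, with probability $1-o(1)$ one of two alternatives holds. Either $\eta$ is an embedding, or one of the $2D$ functions $\cos x_d$, $\sin x_d$ has uniform distance at least $1$ from every function of the form $F\circ\eta$.*

Part (v) shows that the transitions in (i) and (ii) are abrupt. Above the threshold, a single draw of $\eta$ serves all targets, gives approximation of all derivatives, and yields the rate in Proposition 1(c). Below it, no network on top of $\eta$, of any size or activation, approximates a certain first-order harmonic uniformly better than the zero function does.

**Remark 1.** Counting frequencies cannot reveal the separable thresholds. As soon as $K-D\to\infty$, the frequencies in a separable encoder generate all of $\mathbb Z^D$ with probability $1-o(1)$. Indeed, a feature with frequency $1$ in coordinate $d$ puts twice the $d$th unit vector in the lattice, and the frequency vectors span $\mathbb F_2^D$ by (S.3) below. Nevertheless, density in $L^2$ needs $2D$ features, and uniform density needs exponentially many.

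**Remark 2.** The same formulas hold for sampling without replacement. Among $O(D)$ independent draws, a repetition has probability $o(1)$. In the critical window of (i), the expected number of repetitions is at most $K^2N^{-D}=o(q^{-D})$, while the window has width of order $q^{-D}$. Monotonicity in the set of features gives the claim.

### 3.3 General Product Manifolds

The exponential cost of separable features comes from their nodal sets, and is not special to the torus. Let $q_d(s)$ be the fraction of functions in $\Phi_d$ that are nonzero at $s$, and put
$$Q=\prod_{d=1}^D\min_{s\in\mathcal M_d}q_d(s).$$
Every nonconstant eigenfunction has a zero, so $Q\le(1-1/N)^D$.

**Theorem 2.** *Consider the separable encoding on any product $\Omega$ as in Section 2.1.*

*(a) If $K<\dim\Omega$, then $\mathcal N(\eta)$ is not dense in $L^2(\Omega)$. If $K\ge8N^2D$, it is dense in $L^2(\Omega)$ with probability at least $1-4e^{-ND}$.*

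*(b) The probability that $\mathcal N(\eta)$ is dense in $C(\Omega)$ is at most $NKQ$. If $K\ge8N^2D/Q$, it is dense in every $C^r(\Omega)$ with probability at least $1-4e^{-ND}$.*

For example, take the standard real spherical harmonics of degree at most $m$ on $\mathbb S^2$. By the addition theorem, at least one harmonic of each degree is nonzero at any point, and at a pole exactly one is. Hence $Q=(m+1)^{-D}$ on $(\mathbb S^2)^D$. For fixed $m$, uniform universality needs $(m+1)^D$ features up to a factor $O(D)$, while $\Theta(D)$ features are necessary and sufficient in $L^2$.

## 4 Conclusion

The representation space of an NF with random LBO features is the closure of the algebra that the features generate. On high-dimensional tori, we have found the number of features at which it becomes the whole function space. About $4.82D$ plane waves suffice for approximation with all derivatives, whereas exponentially many separable features are necessary.

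These results concern representation only. Theorem 1 is asymptotic in $D$ with $m$ fixed, the constant in Proposition 1(c) may grow quickly with $D$, and we make no claim about optimization. Thresholds in the Sobolev norm associated with the NeuroPMD roughness penalty are a natural next question.

## References

Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.

Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20.

Bates, J. (2014). The embedding dimension of Laplacian eigenfunction maps. *Appl. Comput. Harmon. Anal.* 37.

Cohen, G. and Lempel, A. (1985). Linear intersecting codes. *Discrete Math.* 56.

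Consagra, W., Gu, Z., and Zhang, Z. (2025). NeuroPMD: Neural fields for density estimation on product manifolds. arXiv:2501.02994.

Fathony, R., Sahu, A. K., Willmott, D., and Kolter, J. Z. (2021). Multiplicative filter networks. *ICLR*.

Fickus, M., Mixon, D. G., Nelson, A. A., and Wang, Y. (2014). Phase retrieval from very few measurements. *Linear Algebra Appl.* 449.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Heo, E., Kim, G., and Yoo, J. (2026). Persistence positional encoding: A minimal transformer recipe for persistence diagrams. arXiv:2610.17848.

Koestler, L., Grittner, D., Moeller, M., Cremers, D., and Lähner, Z. (2022). Intrinsic neural fields: Learning functions on manifolds. *ECCV*.

Kratsios, A. and Bilokopytov, E. (2020). Non-Euclidean universal approximation. *NeurIPS*.

Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

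Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8.

Mosheiff, J., Resch, N., Ron-Zewi, N., Silas, S., and Wootters, M. (2020). LDPC codes achieve list decoding capacity. *FOCS*.

Nachbin, L. (1949). Sur les algèbres denses de fonctions différentiables sur une variété. *C. R. Acad. Sci. Paris* 228.

Nguyen, H. H. and Paquette, E. (2020). Surjectivity of near-square random matrices. *Combin. Probab. Comput.* 29. Numbering as in arXiv:1802.00001.

Nguyen, H. H. and Wood, M. M. (2022). Random integral matrices: Universality of surjectivity and the cokernel. *Invent. Math.* 228. Numbering as in arXiv:1806.00596.

Novello, T. (2022). Understanding sinusoidal neural networks. arXiv:2212.01833.

Novello, T., Aldana, D., Araujo, A., and Velho, L. (2025). Tuning the frequencies: Robust training for sinusoidal neural networks. *CVPR*.

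Sitzmann, V., et al. (2020). Implicit neural representations with periodic activation functions. *NeurIPS*.

Tancik, M., et al. (2020). Fourier features let networks learn high frequency functions in low dimensional domains. *NeurIPS*.

Yüce, G., Ortiz-Jiménez, G., Besbinar, B., and Frossard, P. (2022). A structured dictionary perspective on implicit neural representations. *CVPR*.

---

# SUPPLEMENTAL MATERIAL

## S1 Proofs

### S1.1 Proposition 1

*Proof.* (a) Each $v_\theta$ equals $F\circ\eta$ with $F$ entire. The Taylor polynomials of $F$ converge with all derivatives on compact sets, which gives one inclusion.

For the converse we start from the finite-difference argument of Leshno et al. (1993). Every $P\in\mathcal P_n(\eta)$ is a linear combination of powers $\langle a,\eta\rangle^k$ with $k\le n$. Fix a small $b>0$, so that no derivative of $\sin$ vanishes at $b$. As $\epsilon\to0$,
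$$\epsilon^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\sin(i\epsilon t+b)=t^k\sin^{(k)}(b)+O(\epsilon),$$
in $C^r$ on compact intervals. Hence $P=\sum_jc_jg_j+O(\epsilon)$ in $C^r(\Omega)$. Here $g_j=\sin(\epsilon\langle a_j,\eta\rangle+b)$ for a fixed finite list of vectors $a_j$, and $\|c\|_1=O(\epsilon^{-n})$.

We next reduce the width by Carathéodory's argument. Taylor expansion gives $T_j\in\mathcal P_n(\eta)$ with $\|g_j-T_j\|_{C^r}=O(\epsilon^{n+1})$. Suppose the $T_j$ with $c_j\neq0$ are linearly dependent. Move $c$ along a dependence, in a direction that does not increase $\|c\|_1$, until a coefficient vanishes. Repeating this gives $c'$ with at most $\dim\mathcal P_n(\eta)$ nonzero entries, $\|c'\|_1\le\|c\|_1$, and $\sum c'_jT_j=\sum c_jT_j$. Thus $P=\sum c'_jg_j+O(\epsilon)$.

The hidden weights and biases can be made arbitrarily small. Further layers of width one, again with arbitrarily small hidden weights, are added by replacing the output $g$ with $\delta^{-1}\sin(\delta g)$ and letting $\delta\to0$.

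(b) The first claim follows from (a) and the Stone–Weierstrass theorem.

If $\eta$ is an embedding, a tubular neighborhood and a cutoff give $v=F\circ\eta$ with $\|F\|_{C^r}\le C(\eta,r)\|v\|_{C^r}$. We then approximate $F$ by polynomials in $C^r$ on a cube. Conversely, a tangent vector annihilated by $d\eta$ is annihilated by every $dv_\theta$.

If $\eta$ is a.e. injective, it is injective on compact sets $E$ of nearly full measure. For continuous $v$, Tietze's theorem gives a continuous $F$ with $F\circ\eta=v$ on $E$ and $\|F\|_\infty\le\|v\|_\infty$. Density in $L^2$ follows. Conversely, approximate in $L^2$ finitely many smooth functions that separate the points of $\Omega$, and pass to a.e. convergent subsequences. Then $\eta$ is injective on the set where all these subsequences converge to their targets.

(c) Let $n\ge0$ be maximal with $(2mn+1)^D\le H$. Elements of $\mathcal P_n(\eta)$ have frequencies in $[-mn,mn]^D$, so $\dim\mathcal P_n(\eta)\le H$. Jackson's theorem on a cube, applied to the extension $F$ from (b), gives $P\in\mathcal P_n(\eta)$ with $\|v-P\|_\infty\le C(\eta,s)\|v\|_{C^s}(n+1)^{-s}$. Now apply the construction in (a). For given $D$ and $m$ there are finitely many sets of features, so the constant can be taken independent of $\eta$. ∎

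### S1.2 Proof of Theorem 2

We prove this theorem first because its main lemma is also used for Theorem 1.

A *test* $\tau$ is either a pair $(x,y)$ of distinct points, or a point $x$ with a nonzero tangent vector $\xi$. A feature $\psi$ *detects* the test if $\psi(x)\ne\psi(y)$, respectively $d\psi_x(\xi)\ne0$. Let $\sigma(\tau)$ be the probability that a random feature detects $\tau$. A test is *missed* if none of $\psi_1,\dots,\psi_K$ detects it. Thus $\eta$ is an embedding exactly when no test is missed.

The following is an ε-net statement in the sense of Haussler and Welzl (1987).

**Lemma S1.** *For the separable encoding, with probability at least $1-4e^{-ND}$, no test with $\sigma(\tau)\ge8ND/K$ is missed.*

*Proof.* Put $\epsilon=8ND/K$, which we may assume is at most $1$. The *pattern* of a test records its type and the signs, in $\{-,0,+\}$, of all $\phi(x_d)$ and of all $\phi(y_d)$ or $d\phi(\xi_d)$. There are at most $2\cdot9^{ND}$ patterns. Fix one.

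For a pair, the pattern decides whether $\psi$ detects it, unless $\psi(x)$ and $\psi(y)$ have the same nonzero sign. In that case detection means $\sum_d\ell_{d,\phi_d}\ne0$, where $\ell_{d,\phi}=\log|\phi(x_d)/\phi(y_d)|$.

For a tangent vector, the pattern decides detection when $\psi(x)=0$, because the product rule then has at most one nonzero term. Otherwise the same criterion applies with $\ell_{d,\phi}=d\phi(\xi_d)/\phi(x_d)$. In both cases we set undefined entries of $\ell\in\mathbb R^{ND}$ to zero.

Define $V(\psi)\in\mathbb R^{ND}\times\mathbb R$ to be $(0,1)$ if the pattern forces detection, and $(0,0)$ if it forbids detection. Otherwise let $V(\psi)=(\mathbf 1_\psi,0)$, where $\mathbf 1_\psi$ indicates the entries $(d,\phi_d)$. The map $V$ depends only on the pattern, and $\psi$ detects $\tau$ exactly when $\langle V(\psi),(\ell,1)\rangle\ne0$.

Let $S_k$ be the span of $V(\psi_1),\dots,V(\psi_k)$, and let $\pi_k$ be the conditional probability that a fresh $V(\psi)$ lies outside $S_k$. Since $\pi_k$ is nonincreasing, $Z_k=2^{-\dim S_k}\mathbf 1\{\pi_k\ge\epsilon\}$ satisfies $\mathbb EZ_{k+1}\le(1-\epsilon/2)\mathbb EZ_k$. Therefore
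$$\mathbb P(\pi_K\ge\epsilon)\le2^{ND+1}e^{-4ND}.$$
A missed test with this pattern forces $S_K\perp(\ell,1)$, and hence $\pi_K\ge\sigma(\tau)$. Summing over patterns and using $18<e^3$ proves the lemma. ∎

*Proof of Theorem 2.* Given a test, choose $d$ with $x_d\ne y_d$, respectively $\xi_d\ne0$. Condition on the factors $\phi_e$ with $e\ne d$, and suppose that none vanishes at $x_e$. Detection then means
$$A\phi_d(x_d)\ne B\phi_d(y_d),\qquad\text{respectively}\qquad A\,d\phi_d(\xi_d)\ne B\phi_d(x_d),\tag{S.1}$$
for real numbers $A\ne0$ and $B$.

Some member of $\Phi_d$ satisfies (S.1). Otherwise the constant function gives $A=B$, respectively $B=0$, and then $\Phi_d$ is not an embedding. Thus
$$\sigma(\tau)\ge\frac1N\prod_{e\ne d}q_e(x_e).\tag{S.2}$$
The right side is always at least $Q/N$. It equals $1/N$ if no coordinate of $x$ lies in a nodal set of a member of the corresponding $\Phi_e$. Nodal sets are null, since eigenfunctions vanish only to finite order (Aronszajn, 1957). Lemma S1 and Proposition 1(b) now give both sufficient conditions.

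If $K<\dim\Omega$, the constant rank theorem gives a chart in which $\eta$ does not depend on one coordinate. By Fubini's theorem, $\eta$ is not a.e. injective.

Finally, let $x_d^*$ minimize $q_d$. A feature vanishes identically on $\mathcal M_1\times\{(x_2^*,\dots,x_D^*)\}$ except with probability $Q/q_1(x_1^*)\le NQ$. Hence $\eta$ is injective with probability at most $NKQ$. ∎

### S1.3 Preliminaries for Theorem 1

Constants may depend on $m$ and on any fixed tuple length $r$. We write "whp" for "with probability $1-o(1)$", and $\varepsilon_D$ for any quantity that is $O(e^{-c\sqrt D})$ with $c>0$. A binary vector is *dense* if it has at least $\sqrt D$ ones, and *sparse* otherwise. There are $e^{o(D)}$ sparse vectors of length $D$ or $2D$.

**A rank bound.** Suppose that a random vector in $\mathbb F^D$, over any field, has independent entries, each taking any given value with probability at most $\rho<1$. It lies in a fixed subspace of codimension $j$ with probability at most $\rho^j$, because some $D-j$ coordinates determine the others. This is Odlyzko's lemma (see Nguyen and Wood, 2022, Lemma 3.1).

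The increasing function $f(j)=\rho^{-j}-1$ satisfies $\rho^jf(j)+(1-\rho^j)f(j-1)=\rho f(j)$. Applying it to the codimension of the span, one vector at a time, gives
$$\mathbb P(n\text{ independent copies do not span }\mathbb F^D)\le\frac{\rho^nf(D)}{f(1)}\le\frac{\rho^{\,n-D+1}}{1-\rho}.\tag{S.3}$$

**Special pairs.** For $a,b\in\{0,1\}^D$ with $a\neq0$, the *special pair* $(a,b)$ is the test
$$x=\tfrac\pi2b,\qquad y=x+\pi a.$$
A feature of either type with frequency vector $w$ satisfies $\psi(y)=(-1)^{\langle w,a\rangle}\psi(x)$. The set of features that detect this pair is therefore
$$A_{a,b}=\{\psi:\ \psi(\tfrac\pi2b)\ne0,\ \langle w,a\rangle\text{ odd}\}.$$
If $a_d=1$, then $\cos x_d$ or $\sin x_d$ takes the values $1$ and $-1$ at the two points. A missed special pair thus implies the second alternative in Theorem 1(v).

Let $\Lambda=4^De^{-Kq^D/2}$ in the separable case and $\Lambda=4^D(3/4)^K$ in the non-separable case. Adding features preserves injectivity, a.e. injectivity and the embedding property, and removing features preserves missed tests. For (iii) and (iv) it therefore suffices to treat fixed $u$. For (i), (ii) and (v) it suffices to prove the following when $\Lambda$ stays in a compact subset of $(0,\infty)$.

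- **(P1)** The probability that no special pair is missed is $e^{-\Lambda}+o(1)$.
- **(P2)** Whp, either a special pair is missed or $\eta$ is an embedding.

For (P1) we use a form of the factorial moment method that requires control only of the first degeneracy in a tuple.

**Lemma S2.** *Consider a finite family of events depending on $D$. Suppose that certain tuples of distinct indices, including the empty tuple, are called generic, and that this property is preserved by reordering and by passing to subtuples. Say that a tuple occurs if all its events occur.*

*Let $X_r$ count the occurring generic $r$-tuples. Let $Y_r$ count the occurring non-generic $r$-tuples of distinct indices whose first $r-1$ entries form a generic tuple. Suppose that $\Lambda$ is bounded, and that $\mathbb EX_r=\Lambda^r+o(1)$ and $\mathbb EY_r=o(1)$ for every fixed $r\ge1$. Then no event occurs with probability $e^{-\Lambda}+o(1)$.*

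*Proof.* Let $I$ indicate that no event occurs, and fix $R\ge1$. We claim that
$$\Big|I-\sum_{r<R}\frac{(-1)^rX_r}{r!}\Big|\le\frac{X_R}{R!}+e\sum_{j\le2R}Y_j.$$
If every occurring tuple of length at most $R$ is generic, this follows from Bonferroni's inequalities.

Otherwise $I=0$, and we fix an occurring non-generic tuple of length at most $R$. Append its entries one at a time to any occurring generic $r$-tuple with $r<R$, skipping repetitions, until genericity first fails. This is an injection, so $X_r\le\sum_{j\le2R}Y_j$, and the claim follows.

Take expectations, let $D\to\infty$, and then let $R\to\infty$. ∎

### S1.4 Proof of Theorem 1(i)

Put $\mu=Kq^D=D\log16+O(1)$, and let $\Gamma=\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. We use three facts about $\Phi$.

1. At $s\in\Gamma$, exactly one function of each frequency $0,\dots,m$ is nonzero, and its value is $\pm1$. So $q_d(s)=q$. Given $\phi(s)\ne0$, the frequency $w$ is uniform on $\{0,\dots,m\}$, and $|\mathbb E(-1)^w|\le1/3$.
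2. If $s\in\Gamma$ and $\phi(s)\ne0$, then $\phi(s\pm\frac\pi2)\ne0$ exactly when $w$ is even. This has conditional probability $\vartheta=(\lfloor m/2\rfloor+1)/(m+1)\le2/3$.
3. If $s\notin\Gamma$, the positive integers $w$ with $ws\in\Gamma$, if any, are the multiples of an integer at least $2$. So at most $\lfloor m/2\rfloor$ functions vanish at $s$, and $q_d(s)\ge\frac43q$.

We also sharpen (S.2). Suppose that (S.1) fails for a pair and for all functions of frequency $w$. Then $Ae^{\mathrm iwx_d}=Be^{\mathrm iwy_d}$, which cannot hold for two consecutive values of $w$. For a tangent vector, the corresponding identity $\mathrm iwA\xi_d=B$ is impossible when $w\ge1$. In both cases at least $\lfloor(m+1)/2\rfloor\ge(m+1)/3$ functions satisfy (S.1). Hence
$$\sigma(\tau)\ge\frac q3\prod_{e\ne d}q_e(x_e)\ge\frac{q^D}3.\tag{S.4}$$

**Step 1: Reduction to special pairs.** By (S.4) and fact 3, there is a constant $r_0$ such that $\sigma(\tau)\ge8ND/K$ whenever a point of $\tau$ has at least $r_0$ coordinates outside $\Gamma$. By Lemma S1, whp none of these tests is missed.

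For any other test, let $R$ be the set of coordinates in which one of its points lies outside $\Gamma$. Then $|R|<2r_0$, so there are $D^{O(1)}$ choices of $R$. Translating a test by $\pi$ in one coordinate does not change the set of features that detect it. We may therefore assume $x_d\in\{0,\frac\pi2\}$ for $d\notin R$.

First consider pairs. Given $R$ and the coordinates outside $R$, there are only $O(1)$ possible detecting sets. Indeed, the detecting set is determined by the truth values of
$$A\prod_{d\in R}\phi_d(x_d)=B\prod_{d\in R}\phi_d(y_d),\qquad A,B\in\{0,\pm1\},\quad(\phi_d)\in\Phi^R.$$
Let $I$ and $J$ be the sets of coordinates outside $R$ where $y_d-x_d$ equals $\pi$ and $\pm\frac\pi2$, respectively. A set of features of probability at least $cq^D$ is avoided by the sample with probability at most $e^{-c\mu}=O(16^{-cD})$. We apply a union bound in three cases.

- If $|J|\ge\sqrt D$, there are at most $8^De^{o(D)}$ detecting sets. By fact 2, each has probability at least $\mathbb P(\psi(x)\ne0,\ \psi(y)=0)\ge(1-o(1))q^D$.
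- If $|I|,|J|<\sqrt D$, there are at most $2^De^{o(D)}$ detecting sets. Each has probability at least $q^D/3$.
- If $|J|<\sqrt D\le|I|$ and $R\cup J\ne\emptyset$, there are at most $4^De^{o(D)}$ detecting sets. By facts 2 and 3, $(\psi(x),\psi(y))\ne(0,0)$ with probability at least $\frac43q^D$. Given this event and the factors outside $I$, at least one parity of $\sum_{d\in I}w_d$ gives detection, and each parity has probability $\frac12+\varepsilon_D$. So each detecting set has probability at least $(\frac23-o(1))q^D$.

Since $8<16$, $2<16^{1/3}$ and $4<16^{2/3}$, whp none of these pairs is missed.

Next consider tangent vectors. If $\xi$ is supported on $R$, detection means that the factors outside $R$ are nonzero at $x$ and that $(\phi_d)_{d\in R}$ lies in a certain subset of $\Phi^R$. This gives at most $2^DD^{O(1)}$ sets, each of probability at least $q^D/3$.

If $\xi_d\ne0$ for some $d\notin R$, every feature whose only vanishing factor at $x$ is $\phi_d$ detects the test, because the zeros of $\phi_d$ are simple. There are at most $2^DD^{O(1)}$ such sets of features, each of probability at least $(1-q)q^{D-1}\ge q^D/2$. The union bound applies in both cases.

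Thus whp the only missed tests are translates of special pairs with $a$ dense. This proves (P2).

**Step 2: Generic tuples.** Let $B_b$ be the set of features that are nonzero at $\frac\pi2b$. Sums of binary vectors are taken modulo $2$, and $|\cdot|$ denotes Hamming weight. For dense $a$, facts 1 and 2 give
$$\mathbb P(B_b)=q^D,\qquad \mathbb P(B_b\cap B_{b'})=q^D\vartheta^{|b+b'|},\qquad \mathbb P(A_{a,b})=(\tfrac12+\varepsilon_D)q^D.$$

For dense $a$, let $E_{a,b}$ be the event that $(a,b)$ is missed and that at least $1.2D$ of the $K$ draws lie in $B_b$. Call a tuple $(a_i,b_i)_{i\le r}$ generic if all $b_i+b_j$ with $i\ne j$ are dense. There are $(1-o(1))4^{rD}$ generic tuples. Write $A_i=A_{a_i,b_i}$.

For a generic tuple, $\mathbb P(\bigcup A_i)=(r/2+\varepsilon_D)q^D$. All its pairs are therefore missed with probability $(1+o(1))e^{-r\mu/2}$. Given this, the number of draws in each $B_{b_i}$ is binomial with mean $D\log4+O(1)$, so it exceeds $1.2D$ whp. Hence $\mathbb EX_r=\Lambda^r+o(1)$.

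The case $r=1$ also shows that whp $E_{a,b}$ holds for every missed special pair with $a$ dense.

**Step 3: Non-generic tuples.** Here $Y_1=0$, so let $r\ge2$. The expected number of missed generic $(r-1)$-tuples is $O(1)$. Fix such a tuple and condition on its pairs being missed. The draws are then independent, with the original law conditioned to avoid $A_1,\dots,A_{r-1}$. It suffices to show that the expected number of occurring non-generic extensions $(a_r,b_r)$ is $o(1)$, uniformly in the tuple.

Relabel so that $b_1$ is nearest to $b_r$, at distance $j<\sqrt D$. There are $e^{o(D)}$ choices of $b_r$. Every other $b_i$ is at distance at least $\sqrt D/2$ from $b_r$, so $\mathbb P(A_i\cap B_{b_r})=\varepsilon_Dq^D$ for $1<i<r$.

Suppose first that $j\ge1$. We claim that $\mathbb P(A_1\cap A_r)\le(\frac13+\varepsilon_D)q^D$, and that $\frac13$ can be replaced by $\frac16$ if $a_1+a_r$ is dense. This is clear when $j\ge\sqrt D/2$. Otherwise, each dense vector has at least $\sqrt D/2$ ones in coordinates where $b_1$ and $b_r$ agree. Given $B_{b_1}\cap B_{b_r}$, its inner product with $w$ thus has parity bias $\varepsilon_D$. The claim follows from $\vartheta^j\le\frac23$.

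Consequently, $A_r$ has conditional probability at least $(\frac16-o(1))q^D$, and at least $(\frac13-o(1))q^D$ if $a_1+a_r$ is dense. These extensions contribute at most
$$e^{o(D)}\big(e^{-\mu/6}+2^De^{-\mu/3}\big)=o(1).$$

Now suppose that $j=0$, so $a_r\ne a_1$. Condition further on which draws lie in $B_{b_1}$. The event $E_{a_r,b_r}$ requires at least $1.2D$ of them. Each lies in $A_r$, independently, with probability
$$\tfrac12\Big(1-\mathbb E\big[(-1)^{\langle w,a_1+a_r\rangle}\,\big|\,B_{b_1}\big]\Big)+\varepsilon_D,$$
where the expectation is under the original law. This is at least $\frac13-o(1)$, and equals $\frac12+\varepsilon_D$ if $a_1+a_r$ is dense. These extensions contribute at most
$$e^{o(D)}(\tfrac23+o(1))^{1.2D}+2^D(\tfrac12+o(1))^{1.2D}=o(1).$$

Thus $\mathbb EY_r=o(1)$. Lemma S2, together with Steps 1 and 2, proves (P1). This establishes (i) and the separable case of (v). ∎

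### S1.5 Proof of Theorem 1(ii)

Now $K=\kappa D+O(1)$, where $\kappa=\log4/\log(4/3)>4.8$. We will use the inequalities
$$2\,(5/6)^\kappa<0.84,\qquad 8\,(5/8)^\kappa<0.84,\qquad (2/0.45)\,(0.725)^\kappa<0.95.\tag{S.5}$$

A *form* is an $\mathbb F_2$-linear function $\chi$ of $(w\bmod2,z)$. Put $\|\chi\|=\infty$ if $\chi$ involves $z$, and $\|\chi\|=|a|$ if $\chi=\langle w,a\rangle$. This quantity satisfies the triangle inequality. Since $|\mathbb E(-1)^{w_d}|=1/N$,
$$|\mathbb E(-1)^\chi|\le3^{-\|\chi\|}.\tag{S.6}$$

**Lemma S3.** *For $h\in\mathbb T^D$, let $T(h)=\{k:\langle w_k,h\rangle\not\equiv\pi z_k\pmod{2\pi}\}$. If $\{w_k:k\in T(h)\}$ generates $\mathbb Z^D$ for every $h$, then $\eta$ is an embedding.*

*Proof.* Modulo $2\pi$,
$$\psi_k(x)=\psi_k(y)\iff\langle w_k,x-y\rangle\equiv0\ \text{ or }\ \langle w_k,x+y\rangle\equiv\pi z_k.\tag{S.7}$$
If $\eta(x)=\eta(y)$, then every $w_k$ with $k\in T(x+y)$ annihilates $x-y$, so $x=y$. For $k\in T(2x)$, the gradient $\nabla\psi_k(x)$ is a nonzero multiple of $w_k$. Hence $d\eta_x$ is injective. ∎

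The next lemma rules out obstructions at odd primes. Following only the primes that divide a nonzero minor is a device from Nguyen and Paquette (2020) and Nguyen and Wood (2022). We combine it with a potential function to obtain an explicit exponential rate.

**Lemma S4.** *Whp, for every nonzero form $\chi$ and every odd prime $p$, the vectors $w_k$ with $\chi(w_k,z_k)=1$ span $\mathbb F_p^D$.*

*Proof.* Let $\nu_\chi$ be the law of $w$ given $\chi=1$. An unconditioned coordinate of $w$ takes each residue modulo an odd prime with probability at most $\lceil N/3\rceil/N\le3/7$. Also $\mathbb P(\chi=1)\ge1/3$. By Odlyzko's lemma, $\nu_\chi$ gives mass at most $3(3/7)^j$ to a subspace of $\mathbb F_p^D$ of codimension $j$.

**A spanning estimate.** Suppose that every hyperplane, modulo every odd prime, has $\nu_\chi$-mass at most $\rho_0<1$. We claim that for each $\rho\in(\rho_0,1)$, and $n$ independent draws from $\nu_\chi$,
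$$\mathbb P(\text{the draws fail to span modulo some odd prime})\le C(n+1)D^2\rho^{\,n-D},\tag{S.8}$$
where $C=C(m,\rho_0,\rho)$.

Put $s_j=\min\{\rho_0,3(3/7)^j\}$. Define $f(0)=0$ and $f(j)=\prod_{i=1}^j(\rho-s_i)^{-1}$ for $j\ge1$. Then $f$ is increasing, $f(1)\ge1$, and $f(D)\le C\rho^{-D}$ because $\sum s_i<\infty$. Moreover, $s_jf(j)+f(j-1)\le\rho f(j)$. If $c_p(k)$ denotes the codimension of the span of the first $k$ draws modulo $p$, it follows that
$$\mathbb E\big[f(c_p(k+1))\,\big|\,\text{first }k\text{ draws}\big]\le\rho f(c_p(k)).$$

All minors have absolute value at most $(mD)^D$. Fix an odd prime $p_0$ larger than this, so that $c_{p_0}$ is the rational codimension. Let $\mathcal L_k$ be the set of odd primes with $c_p(i)\ne c_{p_0}(i)$ for some $i\le k$, and put $\Psi_k=\sum_{p\in\mathcal L_k}f(c_p(k))$.

A prime that enters this set at step $k+1$ divides every nonzero minor of maximal size of the first $k+1$ draws. So at most $B=D\log_2(mD)$ primes enter. Each satisfies $c_p(k+1)\le c_p(k)=c_{p_0}(k)$. Therefore
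$$\mathbb E\Psi_{k+1}\le\rho\,\mathbb E\Psi_k+B\rho^kf(D),\qquad\text{and hence}\qquad\mathbb E\Psi_n\le nB\rho^{n-1}f(D).$$
Failure to span implies $\Psi_n+f(c_{p_0}(n))\ge1$, which proves (S.8).

**Forms with $\|\chi\|\ge\sqrt D$.** We show that $\rho_0=0.44$ is admissible for large $D$. If $\chi$ involves $z$, then $\nu_\chi$ is the original law of $w$, and $3/7$ is admissible.

Let $\chi=\langle w,a\rangle$ with $a$ dense, and let $0\neq\gamma\in\mathbb F_p^D$. The characteristic function $\varphi$ of one coordinate of $w$ satisfies $|\varphi(t)|\le e^{-ct^2}$ on $[-\pi,\pi]$. Fourier inversion gives
$$\mathbb P(\langle w,\gamma\rangle=0,\ \chi=1)=\frac12\mathbb P(\langle w,\gamma\rangle=0)-\frac1{2p}\sum_{t=0}^{p-1}\prod_{d=1}^D\varphi\Big(\frac{2\pi t\gamma_d}p+\pi a_d\Big).$$
Let $\ell$ be the size of the support of $\gamma$. If $p=3$ or $\ell<\sqrt D/2$, each product has at least $\sqrt D/2$ arguments at distance at least $\pi/3$ from $2\pi\mathbb Z$. Then $\nu_\chi(\gamma^\perp)\le3/7+\varepsilon_D$.

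Otherwise $p\ge5$ and $\ell\ge\sqrt D/2$. Hölder's inequality gives, uniformly in $p$,
$$\mathbb P(\langle w,\gamma\rangle=0)\le\frac1p\sum_{t=0}^{p-1}|\varphi(2\pi t/p)|^\ell\le\frac1p+O(\ell^{-1/2}).$$
Thus $\nu_\chi(\gamma^\perp)\le2/5+o(1)$.

The number $n$ of draws with $\chi=1$ is binomial with parameters $K$ and $\frac12+\varepsilon_D$. Apply (S.8) with $\rho=0.45$, average over $n$, and sum over the at most $2^{D+1}$ forms. The total is at most
$$D^{O(1)}(2/0.45)^D(0.725+\varepsilon_D)^K,$$
which is $o(1)$ by (S.5).

**Forms with $\|\chi\|<\sqrt D$.** Here $\chi=\langle w,a\rangle$, and $\rho_0=1-N^{-2}$ is admissible. To see this, choose $d$ and $e$ with $\gamma_d\ne0$ and $a_e=1$, distinct if possible. If they are distinct, fix all other coordinates. Choose $w_e\in\{0,1\}$ so that $\chi=1$ whenever $w_d$ is odd, and then choose $w_d\in\{\pm1\}$ so that $\langle w,\gamma\rangle\ne0$. If they cannot be distinct, both vectors are supported on $d$, and $w_d=1$ works.

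The mean of $n$ is at least $K/3$, so $n\ge1.2D$ except with exponentially small probability. By (S.8), each of these $e^{o(D)}$ forms fails with probability at most $e^{-cD}$. ∎

For $a\in\mathbb F_2^D$, let $O_a=\{k:\langle w_k,a\rangle\text{ is odd}\}$.

**Lemma S5.** *Whp there are no nonzero $a,a'\in\mathbb F_2^D$ and $h\in\mathbb T^D$ such that $O_a\subseteq T(h)$ and $O_{a'}\cap T(h)=\emptyset$.*

*Proof.* These conditions imply that $O_a\cap O_{a'}=\emptyset$, and that the system $\langle w_k,h\rangle\equiv\pi z_k$, $k\in O_{a'}$, is solvable.

Given the $w_k$, the system is solvable with probability at most $2^{D-|O_{a'}|}$. Indeed, its left side ranges over a torus of dimension at most $D$, which has at most $2^D$ elements of order dividing two. If $a$, $a'$ and $a+a'$ are all dense, the two conditions therefore hold with probability at most $2^D(\frac14+\frac14+\frac18+\varepsilon_D)^K$. These pairs contribute at most $8^D(\frac58+\varepsilon_D)^K=o(1)$.

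For the other pairs we use only disjointness. If exactly one of the three vectors is sparse, there are at most $2^De^{o(D)}$ pairs. By (S.6), a given $k$ lies in $O_a\cap O_{a'}$ with probability
$$\tfrac14\,\mathbb E\big[1-(-1)^{\langle w,a\rangle}-(-1)^{\langle w,a'\rangle}+(-1)^{\langle w,a+a'\rangle}\big]\ge\tfrac16-o(1).$$
Their contribution is $o(1)$ by (S.5).

If at least two are sparse, there are $e^{o(D)}$ pairs. The displayed probability is always at least $1/9$, because prescribing the parities of at most two suitable coordinates, given the others, makes both inner products odd. This contribution is also $o(1)$. ∎

*Proof of (P2).* Assume the conclusions of Lemmas S4 and S5, and suppose that $\eta$ is not an embedding. By Lemma S3, there are $h$ and a prime $p$ such that $\{w_k:k\in T(h)\}$ does not span $\mathbb F_p^D$.

We may assume that the order of $h$ is a power of two. Indeed, the equations $\langle w_k,h\rangle\equiv\pi z_k$ for $k\notin T(h)$ lift to a rational linear system for $h/\pi$. They therefore have a solution of finite order, and odd multiples of a solution are again solutions. Replacing $h$ by such a solution can only shrink $T(h)$.

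Suppose that $h$ has order $2^j$ with $j\ge2$, and write $2^{j-1}h=\pi a$ with $a\ne0$. Multiplying the equations by $2^{j-1}$ shows that $O_a\subseteq T(h)$. Lemma S4 forces $p=2$. Then $O_{a'}\cap T(h)=\emptyset$ for some $a'\ne0$, contrary to Lemma S5.

Hence $h=\pi c$ with $c\in\{0,1\}^D$, and $T(h)$ is the set of draws on which the form $\langle w,c\rangle+z$ equals $1$. Again $p=2$, so $O_a\cap T(h)=\emptyset$ for some $a\ne0$. Put $b=a+c\bmod2$. For every $k\in O_a$, the integer $\langle w_k,b\rangle+z_k$ is odd, which means $\psi_k(\frac\pi2b)=0$. Thus the special pair $(a,b)$ is missed. ∎

*Proof of (P1).* To a special pair associate the forms $\alpha=\langle w,a\rangle$ and $\beta=\langle w,b\rangle+z$. Then $A_{a,b}=\{\alpha=1,\beta=0\}$, and
$$1-\mathbf 1_{A_{a,b}}=\tfrac34\Big[1+\tfrac13\big((-1)^\alpha-(-1)^\beta+(-1)^{\alpha+\beta}\big)\Big].\tag{S.9}$$
We apply Lemma S2 to the events that the special pairs are missed.

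Call an $r$-tuple generic if every nonempty sum $\chi$ of its $2r$ forms has $\|\chi\|\ge\sqrt D$. There are $(1-o(1))4^{rD}$ such tuples. By (S.6) and (S.9), each is missed with probability $(1+o(1))(3/4)^{rK}$. Thus $\mathbb EX_r=\Lambda^r+o(1)$.

To bound $\mathbb EY_r$, fix a generic $(r-1)$-tuple. Let $\mathbb P'$ be the law of a feature conditioned to detect none of its pairs. It suffices to show, uniformly in the tuple, that
$$\sum_{(a,b)}\big(1-\mathbb P'(A_{a,b})\big)^K=o(1),$$
where the sum is over its non-generic extensions.

Let $U$ be the span of the forms $\alpha_i,\beta_i$ with $i<r$, which are linearly independent. For $\chi'\in U$, let $n(\chi')$ be the number of indices $i$ occurring in its expansion. Define
$$\delta(\chi)=\min_{\chi'\in U}\big(n(\chi')+\|\chi+\chi'\|\big).$$
This is at least $1$ when $\chi\ne0$. Multiplying the identities (S.9) gives
$$\mathbb E'(-1)^\chi=\sum_{\chi'\in U}\pm3^{-n(\chi')}\,\mathbb E(-1)^{\chi+\chi'}+\varepsilon_D.$$
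By genericity, at most one $\chi'$ has $\|\chi+\chi'\|<\sqrt D/2$. So $|\mathbb E'(-1)^\chi|\le3^{-\delta(\chi)}+\varepsilon_D$, and
$$\mathbb P'(A_{a,b})\ge\tfrac14\big(1-3^{-\delta(\alpha)}-3^{-\delta(\beta)}-3^{-\delta(\alpha+\beta)}\big)-o(1).\tag{S.10}$$

For a non-generic extension, at least one of $\alpha,\beta,\alpha+\beta$ is at distance less than $\sqrt D$ from $U$. If exactly one is, there are at most $2^De^{o(D)}$ choices, and (S.10) is at least $\frac16-o(1)$. Their contribution is $o(1)$ by (S.5).

If at least two are, there are $e^{o(D)}$ choices, so it suffices to bound $\mathbb P'(A_{a,b})$ away from zero. Inequality (S.10) gives $\frac1{18}-o(1)$ unless all three values of $\delta$ equal $1$.

In that remaining case, since $\beta$ and $\alpha+\beta$ involve $z$, we have $\beta\in\{\beta_i,\alpha_i+\beta_i\}$ and $\alpha+\beta\in\{\beta_j,\alpha_j+\beta_j\}$ for some $i,j<r$. Then $\alpha\in U\setminus\{0\}$, so $\|\alpha\|\ge\sqrt D$. Hence $\delta(\alpha)=1$ forces $n(\alpha)=1$, which gives $i=j$ and $\alpha=\alpha_i$. The new pair differs from the $i$th, so $\beta=\alpha_i+\beta_i$. Thus $A_{a,b}=\{\alpha_i=\beta_i=1\}$, which has $\mathbb P'$-probability $\frac13+o(1)$.

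Therefore $\mathbb EY_r=o(1)$, and Lemma S2 proves (P1). This establishes (ii) and completes the proof of (v). ∎

### S1.6 Proof of Theorem 1(iii)

Let $G\cong\mathbb F_2^{2D}$ be the group generated by the maps $x_d\mapsto-x_d$ and $x_d\mapsto x_d+\pi$. A separable feature satisfies
$$\psi(gx)=(-1)^{\langle e(\psi),g\rangle}\psi(x).$$
Here the $d$th block of $e(\psi)\in(\mathbb F_2^2)^D$ records whether $\phi_d$ is a sine and whether its frequency is odd.

If the vectors $e(\psi_k)$ do not span $\mathbb F_2^{2D}$, then $\eta$ is invariant under a nontrivial isometry whose fixed set is null. So $\eta$ is not a.e. injective. This always happens when $K<2D$. The next lemma shows that whp it is the only obstruction.

**Lemma S6.** *If $K\ge2D$, then whp the following holds for almost every $x$: if $|\psi_k(y)|=|\psi_k(x)|$ for all $k$, then $y\in Gx$.*

*Proof.* Put $s_d=\cos^2x_d$. For each $\phi\in\Phi$ we have $\phi(x_d)^2=P_\phi(s_d)$, where $P_\phi$ is a nonzero rational polynomial of degree at most $m$. For $\phi=1,\cos,\sin$, these polynomials are $1$, $s_d$ and $1-s_d$. Write $\psi_k(x)^2=P_k(s)$.

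Call a point of $\mathbb C^D$ *transcendental* if its coordinates are algebraically independent over $\mathbb Q$. The point $s$ is transcendental for almost every $x$, and it determines the orbit $Gx$. Any two transcendental points are related by a field automorphism of $\mathbb C$, which fixes the coefficients of the $P_k$. It therefore suffices to fix one transcendental $s$ and show that whp the equations $P_k(t)=P_k(s)$, $k\le K$, have no complex solution $t\ne s$.

**Counting solutions.** Expose the first $K_0=\lceil3D/2\rceil$ features. After division by $P_k(s)$, row $k$ of the Jacobian at $s$ has the independent entries $P'_{\phi_d}(s_d)/P_{\phi_d}(s_d)$. Each takes both of the values $0$ and $1/s_d$ with probability at least $1/N$. By (S.3), the Jacobian has rank $D$ whp. Assume this.

By the Jacobian criterion, $P_1(s),\dots,P_{K_0}(s)$ generate a field of transcendence degree $D$. Every solution $t$ of the first $K_0$ equations is therefore transcendental. In particular, each Jacobian minor that is nonzero at $s$ is nonzero at $t$.

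For a set $J$ of $j$ coordinates, choose $j$ rows with a nonzero minor on the columns $J$. The solutions that agree with $s$ outside $J$ are nonsingular solutions of $j$ equations, of degree at most $mj$, in $j$ unknowns. By Bézout's theorem there are at most $(mj)^j$ of them. Thus at most $\binom Dj(mj)^j\le(emD)^j$ solutions differ from $s$ in exactly $j$ coordinates.

**Removing solutions.** Fix such a solution $t$, differing from $s$ exactly on $J\neq\emptyset$. For $d\in J$, put
$$\lambda_d=\frac{t_d}{s_d},\qquad\lambda_d'=\frac{1-t_d}{1-s_d}.$$
Then $\lambda_d\ne\lambda'_d$ and $s_d=(1-\lambda_d')/(\lambda_d-\lambda_d')$. Hence at least $j$ of these $2j$ ratios are algebraically independent. We can therefore choose $J'\subseteq J$ with $|J'|\ge j/2$, and $\phi_d^*\in\{\cos,\sin\}$ for $d\in J'$, so that the ratios $P_{\phi_d^*}(t_d)/P_{\phi_d^*}(s_d)$ are algebraically independent.

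For a fresh feature, condition on the set $I=\{d\in J':\phi_d\in\{1,\phi_d^*\}\}$ and on all factors outside $I$. The $2^{|I|}$ remaining choices are equally likely, and they give distinct values of $\prod_dP_{\phi_d}(t_d)/P_{\phi_d}(s_d)$. So $t$ satisfies the new equation with probability at most
$$\mathbb E\,2^{-|I|}=(1-1/N)^{|J'|}\le e^{-j/(2N)}.$$
At least $\lfloor D/2\rfloor$ features remain. The probability that some $t\ne s$ satisfies all their equations is at most
$$\sum_{j\ge1}\big(emD\,e^{-\lfloor D/2\rfloor/(2N)}\big)^j=o(1).$$
This proves the lemma. ∎

For almost every $x$, all $\psi_k(x)$ are nonzero. So on the event of Lemma S6, $\eta$ is a.e. injective exactly when the vectors $e(\psi_k)$ span $\mathbb F_2^{2D}$. We compute the probability of this by comparing with uniform vectors one step at a time, as in Nguyen and Wood (2022).

The blocks of $e(\psi)$ are independent. Each takes any given value with probability at most $(\lfloor m/2\rfloor+1)/N\le2/5$, and each nontrivial character of a block has mean $\pm1/N$. Consequently, the first $D$ vectors are linearly independent except with probability at most $D\,2^D(2/5)^D$. The probability that some nonzero sparse $g$ is orthogonal to all of them is at most $e^{o(D)}(2/3)^D$.

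Outside these two events, at every later step the current span $V$, of codimension $j$, satisfies
$$\mathbb P\big(e(\psi)\in V\big)=2^{-j}\sum_{g\in V^\perp}\mathbb E(-1)^{\langle e(\psi),g\rangle}=2^{-j}+\varepsilon_D.$$
For $K=2D+u$, the sequence of ranks can thus be coupled to that of uniform vectors with failure probability $o(1)$. Uniform vectors span with probability $\prod_{j=u+1}^{2D+u}(1-2^{-j})$, which proves (iii). ∎

### S1.7 Proof of Theorem 1(iv)

We use two published results. Consider matrices whose entries are independent copies of a fixed bounded integer random variable that is not constant modulo any prime.

- A $D\times D$ matrix is singular with probability at most $e^{-cD}$, for some $c>0$ and all large $D$ (Nguyen and Paquette, 2020, Theorem 1.5).
- For fixed $u\ge1$, the columns of a $D\times(D+u)$ matrix generate $\mathbb Z^D$ with probability tending to $\prod_{j>u}\zeta(j)^{-1}$ (Nguyen and Wood, 2022, Corollary 1.5).

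Both apply to the uniform law on $\{-m,\dots,m\}$.

Let $W$ be the matrix with rows $w_k$, and put $\mathbf z=(z_k)$. If the rows do not generate $\mathbb Z^D$, then $\eta$ is invariant under a nonzero translation. If $Wh\equiv\pi\mathbf z$ has a solution, then $\eta$ is invariant under $x\mapsto h-x$, by (S.7). In either case $\eta$ is not a.e. injective. When $K\le D$ one of these cases always occurs, since generating rows would form a unimodular square matrix.

Let $K=D+u$ with $u\ge1$ fixed. By the singularity bound and a union bound, whp every $D$ rows are linearly independent. We show that the two symmetries above are then the only obstructions.

Suppose that neither occurs, and that $\eta(x)=\eta(y)$ with $x\ne y$. By (S.7), the rows split into two nonempty sets $S$ and $T$ with
$$W_T(x-y)\equiv0,\qquad W_S(x+y)\equiv\pi\mathbf z_S.$$
Their ranks sum to $\min(|S|,D)+\min(|T|,D)\ge D+1$. So $2x=(x-y)+(x+y)$ lies in a fixed coset of the closed subgroup $\ker W_T+\ker W_S$ of $\mathbb T^D$, whose dimension is at most $D-1$. There are finitely many partitions, so these points $x$ form a null set.

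Finally, condition on a matrix $W$ whose rows generate $\mathbb Z^D$. Any solution of $Wh\equiv\pi\mathbf z$ satisfies $2h=0$, and $W$ is injective modulo $2$. Hence exactly $2^D$ of the $2^K$ vectors $\mathbf z$ admit a solution. Since $\mathbf z$ is uniform and independent of $W$, the probability that neither symmetry occurs tends to $(1-2^{-u})\prod_{j>u}\zeta(j)^{-1}$. Proposition 1(b) completes the proof of (iv), and of Theorem 1. ∎
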